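# Online Spectral Learning on a Reweighted Graph

Claude

*Autonomous unpublished manuscript*

**Abstract**—Spectral learning on a graph represents each node by a few normalized eigenvectors of the graph Laplacian, while the difficulty of a labeling is measured by its cut size. We ask whether these eigenvectors are the best features for labelings with a small cut. For the given Laplacian, they can be worse than the best features by a factor $\Omega(\sqrt n)$, where $n$ is the graph size. We show that reweighting the graph, without using any label, removes almost all of this loss. First, for every graph and every $d$, there are edge weights whose first $2d$ eigenvectors are within a factor $O(\sqrt{\log n})$ of the best $d$ features for that graph. With $O(d\log n)$ eigenvectors, the same holds against every class of classifiers of VC dimension $d$. Second, with weights on both edges and nodes, dividing each eigenvector by the fourth root of its eigenvalue gives a Perceptron bound of $O(\Phi\lambda^{-1}\log^2 n)$, where $\Phi$ is the cut size and $\lambda$ is the minimum cut. No feature map has a better worst-case bound. The guarantee extends to multi-class classification with bandit feedback.

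**Keywords**—Online Learning on a Graph; Spectral Learning; Graph Cut Size; Reweighting; Bandit Feedback

## I. INTRODUCTION

Many node classification algorithms learn linear functions of Laplacian eigenvectors [1] [2] [3]. In particular, Gu and Han [1] keep the first $d$ eigenvectors and divide each by the square root of its eigenvalue. They state regret bounds against the best linear predictor on these features, and they identify the cut size as the measure of difficulty. Such bounds are useful only if a labeling with a small cut has a good linear predictor. It is therefore natural to ask how these features compare with the best features that one could design for the same graph.

To make the comparison precise, let $\Phi(A)$ be the total weight of the edges leaving a node set $A$. For a closed set of predictors $\mathcal W\subseteq\mathbb R^n$, let $\mathrm{err}(\mathcal W)$ be the least $\omega\in[0,\infty]$ such that

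$$\min_{\mathbf f\in\mathcal W}\|\mathbf 1_A-\mathbf f\|^2\le\omega\,\Phi(A)\qquad\text{for all node sets }A.$$

If $\mathcal W$ is the span of $d$ features, this is the least-squares error per unit of cut size. If $\mathcal W\subseteq\{0,1\}^n$, it is the number of misclassified nodes per unit of cut size. Let $\omega_d$ be the minimum of $\mathrm{err}(\mathcal W)$ over $d$-dimensional subspaces.

Eigenvectors are the optimal features for real functions of bounded Laplacian energy [4], but cuts behave differently. Herbster, Lever and Pontil [5] showed that Laplacian interpolation can make $\Omega(\sqrt n)$ mistakes at constant cut size. The known remedies use paths and trees [5] [6] [7], non-Euclidean seminorms [8], or tree wavelets [9]. Each of them leaves the eigenvector representation. We know of no earlier result that compares eigenvectors with the best features for cuts on each individual graph.

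In this paper, we keep the eigenvectors and change the weights. We first study the *number* of eigenvectors. We give an equation for the edge weights, with one scalar parameter, under which the first $2d$ eigenvectors have error at most $64\sqrt{\ln n}\,\omega_d$. With a logarithmic factor more eigenvectors, they also compete with arbitrary nonlinear classifiers.

Second, we study the *normalization*. We show that, after reweighting, the fourth root of the eigenvalue gives the optimal worst-case margin. Margins of this order were previously obtained from auxiliary trees [5] [7]. Both changes are needed: no normalization works for the given Laplacian, and no reweighting works for the square root.

Our choice of weights is related to electrical oblivious routing [10] [11], where resistances are tuned so that no edge is overloaded. The use of entropy to control a diffusion across edges appears in [12] [13], and the passage from such control to cuts follows Ledoux [14].

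### A. Notation and Organization

The graph $G=(V,E)$ is connected, with $n\ge2$ nodes and edge weights $S_e>0$. Cut sizes always refer to these original weights. We write $\lambda=\min_{\emptyset\ne A\ne V}\Phi(A)$. A labeling $y$ with classes $A_1,\dots,A_c$ has cut size $\Phi(y)=\frac12\sum_k\Phi(A_k)$.

In sums over edges, $i$ and $j$ denote the endpoints of $e$. For new weights $a_e>0$, the Laplacian $\mathbf L_a$ is defined by $\mathbf f^\top\mathbf L_a\mathbf f=\sum_e a_e(f_i-f_j)^2$. The norm $\|\cdot\|$ is Euclidean. We use Pinsker's inequality in the form $\mathrm{KL}(\mathbf p\|\mathbf q)\ge\frac12\|\mathbf p-\mathbf q\|_1^2$.

Section II treats the number of eigenvectors. Section III treats the normalization and bandit feedback. Section IV gives lower bounds, and Section V concludes.

## II. SPECTRAL LEARNING WITH FEW EIGENVECTORS

### A. Reweighting the Graph Laplacian

For weights $a$, let $\mathbf Q=(\mathbf I+\mathbf L_a)^{-1}$. This matrix is symmetric, and its rows $\mathbf q_i$ are strictly positive probability vectors. Put $\delta_e(a)=\|\mathbf q_i-\mathbf q_j\|_1$. Given $\beta>0$, we choose weights that solve

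$$a_e=\frac{\beta S_e}{\delta_e(a)+\eta}\quad(e\in E),\qquad\text{where }\eta=\frac1{2\beta\max_i\sum_{e\ni i}S_e}.\tag{1}$$

Thus an edge is weakened when smoothing spreads its two endpoints over different parts of the graph.

Let $\mathbf v_1,\dots,\mathbf v_D$ be the orthonormal eigenvectors of $\mathbf L_a$ with eigenvalue at most $1$, including the constant one, and let $\mathcal E$ be their span. Node $i$ receives the feature vector $\mathbf m_i=(v_1(i),\dots,v_D(i))^\top$.

### B. Algorithm

Algorithm 1 runs the least-squares forecaster of [15] [16] on these features.

> **Algorithm 1** Online Spectral Learning on a Reweighted Graph
>
> **Input:** weights $S$, parameter $\beta$
>
> Solve (1) and compute the features. Set $\mathbf A_0=\mathbf I/n$ and $\mathbf b_1=\dots=\mathbf b_c=\mathbf 0$.
>
> **For** $t=1,\dots,T$:
> 1. Receive a node $i$ and set $\mathbf A_t=\mathbf A_{t-1}+\mathbf m_i\mathbf m_i^\top$.
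> 2. Predict $\arg\max_k\mathbf b_k^\top\mathbf A_t^{-1}\mathbf m_i$.
> 3. Receive $y_i$ and add $\mathbf m_i$ to $\mathbf b_{y_i}$.

### C. Theoretical Analysis

**Theorem 1 (Near-Optimality on Every Graph)** *For every $\beta>0$, equation (1) has a positive solution, and every such solution satisfies $\mathrm{err}(\mathcal E)\le\beta$. Moreover, let $\omega=\beta/(64\sqrt{\ln n})$.*

*(a) If some $d$-dimensional subspace $\mathcal W$ has $\mathrm{err}(\mathcal W)\le\omega$, then $D<2d$.*

*(b) If some $\mathcal W\subseteq\{0,1\}^n$ of VC dimension $d\ge1$ has $\mathrm{err}(\mathcal W)\le\omega$, then $D\le Cd\ln n$ for a universal constant $C$.*

*In particular, for every $d\le n/2$ there are edge weights whose first $2d$ eigenvectors span a space of error at most $64\sqrt{\ln n}\,\omega_d$.*

Note that the weights depend on the competitor $\mathcal W$ only through the number $\beta$. The proof turns the $D$ eigenvectors into random small cuts that no simple class can fit. We need two lemmas.

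**Lemma 1** *For all positive weights $a$ and all $\mathbf f\in\mathbb R^n$,*

$$\sum_e a_e\delta_e^2\,(f_i^2+f_j^2)\le2\ln n\cdot\mathbf f^\top(\mathbf I+\mathbf L_a)\mathbf f.$$

*Proof.* Let $h_i\in(0,\ln n]$ be the entropy of $\mathbf q_i$. Row $i$ of the identity $(\mathbf I+\mathbf L_a)\mathbf Q=\mathbf I$ reads

$$\mathbf q_i+\sum_{j\sim i}a_{ij}(\mathbf q_i-\mathbf q_j)=\mathbf 1_{\{i\}}.$$

Take the inner product with $-\ln\mathbf q_i$, and use $\langle\mathbf q_j,-\ln\mathbf q_i\rangle=h_j+\mathrm{KL}(\mathbf q_j\|\mathbf q_i)$. This gives

$$h_i+\sum_{j\sim i}a_{ij}(h_i-h_j)=-\ln Q_{ii}+\sum_{j\sim i}a_{ij}\mathrm{KL}(\mathbf q_j\|\mathbf q_i)\ge\frac12\sum_{j\sim i}a_{ij}\delta_{ij}^2.$$

As in the standard proof of Hardy inequalities, multiply by $f_i^2/h_i$ and sum over $i$. The right side becomes at least $\frac1{2\ln n}\sum_e a_e\delta_e^2(f_i^2+f_j^2)$. The left side becomes

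$$\|\mathbf f\|^2+\sum_e a_e\Big(f_i^2+f_j^2-\frac{h_j}{h_i}f_i^2-\frac{h_i}{h_j}f_j^2\Big)\le\|\mathbf f\|^2+\sum_e a_e(f_i-f_j)^2.\qquad\blacksquare$$

Put $\tau_i=\|\mathbf m_i\|^2$ and $\mathbf z_i=\mathbf m_i/\|\mathbf m_i\|$. Then $1/n\le\tau_i\le1$ and $\sum_i\tau_i=D$. Draw a standard Gaussian vector $\mathbf g\in\mathbb R^D$ and an independent uniform $\theta\in[0,1]$. Define

$$A^\pm=\{i:\tau_i>\theta,\ \pm\mathbf z_i^\top\mathbf g>0\},\qquad\mathbf s=\mathbf 1_{A^+}-\mathbf 1_{A^-}.$$

This combines hyperplane rounding [17] with the radial projection used for higher-order Cheeger inequalities [18].

**Lemma 2** *If $a$ solves (1), then $\mathbb E\,\Phi(A^\pm)\le4D\sqrt{\ln n}/\beta$.*

*Proof.* Consider an edge with $\tau_i\ge\tau_j$. It is cut by $A^\pm$ with probability

$$\frac{\tau_i-\tau_j}2+\tau_j\frac{\angle(\mathbf z_i,\mathbf z_j)}\pi\le\frac{\tau_i-\tau_j}2+\frac{\tau_j\|\mathbf z_i-\mathbf z_j\|}2.$$

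Since $\|\mathbf m_i-\mathbf m_j\|^2=(\sqrt{\tau_i}-\sqrt{\tau_j})^2+\sqrt{\tau_i\tau_j}\,\|\mathbf z_i-\mathbf z_j\|^2$, this probability is at most $\|\mathbf m_i-\mathbf m_j\|(\sqrt{\tau_i}+\sqrt{\tau_j})$. By (1) and Cauchy–Schwarz,

$$\beta\,\mathbb E\,\Phi(A^\pm)\le\Big(\sum_e a_e\|\mathbf m_i-\mathbf m_j\|^2\Big)^{1/2}\Big(2\sum_e a_e(\delta_e+\eta)^2(\tau_i+\tau_j)\Big)^{1/2}.$$

The first sum is the sum of the $D$ eigenvalues, so it is at most $D$.

For the second sum, (1) gives $a_e(\delta_e+\eta)^2\le a_e\delta_e^2+2\eta\beta S_e$. Applying Lemma 1 to each eigenvector gives $\sum_e a_e\delta_e^2(\tau_i+\tau_j)\le4D\ln n$. The choice of $\eta$ gives $2\eta\beta\sum_eS_e(\tau_i+\tau_j)\le D\le 2D\ln n$. Hence $\beta\,\mathbb E\,\Phi(A^\pm)\le D\sqrt{12\ln n}$. $\blacksquare$

*Proof of Theorem 1.* The right side of (1) maps the box $\prod_e[\beta S_e/(2+\eta),\ \beta S_e/\eta]$ continuously into itself. Brouwer's theorem gives a solution.

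Let $\mathbf f=\mathbf 1_A$. Since $\mathbf I-\mathbf Q=\mathbf L_a\mathbf Q$ and $|(\mathbf q_i-\mathbf q_j)^\top\mathbf f|\le\delta_e/2$,

$$\mathbf f^\top(\mathbf I-\mathbf Q)\mathbf f=\sum_e a_e(f_i-f_j)(\mathbf q_i-\mathbf q_j)^\top\mathbf f\le\frac\beta2\,\Phi(A).\tag{2}$$

The matrix $\mathbf I-\mathbf Q$ is positive semidefinite, and its eigenvalues on $\mathcal E^\perp$ exceed $1/2$. Therefore $\mathrm{err}(\mathcal E)\le\beta$.

For the two dimension bounds, Lemma 2 gives

$$\omega\,\mathbb E\,\Phi(A^\pm)\le D/16.\tag{3}$$

*(a)* The matrix $\boldsymbol\Sigma=\mathbb E\,\mathbf s\mathbf s^\top$ has trace $D$, and

$$|\Sigma_{ij}|=\min(\tau_i,\tau_j)\,\frac2\pi\big|\arcsin(\mathbf z_i^\top\mathbf z_j)\big|\le|\mathbf m_i^\top\mathbf m_j|.$$

The numbers $\mathbf m_i^\top\mathbf m_j$ are the entries of an orthogonal projection of rank $D$. Thus $\|\boldsymbol\Sigma\|_F^2\le D$. If $\mathbf P$ is the orthogonal projection onto $\mathcal W$, then

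$$\mathbb E\|(\mathbf I-\mathbf P)\mathbf s\|^2=D-\mathrm{tr}(\mathbf P\boldsymbol\Sigma)\ge D-\sqrt{dD}.$$

On the other hand, $\|(\mathbf I-\mathbf P)\mathbf s\|^2\le2\omega\Phi(A^+)+2\omega\Phi(A^-)$, whose expectation is at most $D/4$ by (3). Hence $\sqrt{dD}\ge3D/4$, and $D\le16d/9$.

*(b)* Some $\mathbf f\in\mathcal W$ differs from $\mathbf 1_{A^+}$ on at most $\omega\Phi(A^+)$ nodes. It satisfies $\mathbf s^\top\mathbf f\ge|A^+|-\omega\Phi(A^+)$, and $\mathbb E|A^+|=D/2$.

Let $\psi(x)$ be $4x$ clipped to $[-1,1]$, and put $\tilde s_i=1[\tau_i>\theta]\,\psi(\mathbf z_i^\top\mathbf g)$. Then $\mathbb E\|\mathbf s-\tilde{\mathbf s}\|_1\le D/(4\sqrt{2\pi})\le D/10$. With (3), this gives

$$\mathbb E\max_{\mathbf f\in\mathcal W}\tilde{\mathbf s}^\top\mathbf f\ge\frac D2-\frac D{16}-\frac D{10}\ge\frac D3.\tag{4}$$

Fix $\theta$, and give node $i$ the measure $\mu_\theta(i)=1[\tau_i>\theta]/\tau_i$. Each $\tilde{\mathbf s}^\top\mathbf f$ is a centered function of $\mathbf g$. Since $\sum_i\mathbf m_i\mathbf m_i^\top=\mathbf I$, Cauchy–Schwarz shows that $\tilde{\mathbf s}^\top(\mathbf f-\mathbf f')$ is Lipschitz in $\mathbf g$ with constant $4\|\mathbf f-\mathbf f'\|_{L^2(\mu_\theta)}$. By Gaussian concentration, these increments are sub-Gaussian in that metric.

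A class of VC dimension $d$ is covered by $(2/\varepsilon)^{O(d)}$ balls of radius $\varepsilon\sqrt{\mu_\theta(V)}$ in $L^2(\mu_\theta)$, for $0<\varepsilon<1$. Dudley's entropy integral therefore gives

$$\mathbb E_{\mathbf g}\max_{\mathbf f\in\mathcal W}\tilde{\mathbf s}^\top\mathbf f\le C_0\sqrt{d\,\mu_\theta(V)}$$

for a universal $C_0$ [19, Theorems 5.2.2, 8.1.3 and 8.3.18]. Finally, by Cauchy–Schwarz,

$$\Big(\int_0^1\!\sqrt{\mu_\theta(V)}\,d\theta\Big)^2\le\int_0^1\!\frac{d\theta}{\theta+1/n}\cdot\int_0^1\!\Big(\theta+\frac1n\Big)\mu_\theta(V)\,d\theta=\ln(n+1)\Big(\frac D2+1\Big).$$

Combining these bounds with (4) gives $D=O(d\ln n)$. $\blacksquare$

The weights need no fine tuning. If each $a_e$ is multiplied by its own factor in $[1,2]$, then $D$ cannot increase, and the left side of (2) at most doubles.

**Corollary 1 (Mistake Bound of Algorithm 1)** *If each node appears at most once, Algorithm 1 makes at most $4\beta\Phi(y)+2D\ln(n+1)+2$ mistakes. For $d<n$ and $\beta=64\sqrt{\ln n}\,\omega_d$, this is $O(\sqrt{\log n}\,\omega_d\Phi(y)+d\log n)$ for any number of classes.*

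*Proof.* For inputs $\mathbf x_t$ and scalar targets $r_t$, the square loss of this forecaster exceeds that of any vector $\mathbf u$ by at most $\|\mathbf u\|^2/n+\sum_tr_t^2\,\mathbf x_t^\top\mathbf A_t^{-1}\mathbf x_t$ [15] [16]. Apply this to each class indicator, with its projection onto $\mathcal E$ as the comparator, and sum over the classes.

The comparators have total loss at most $2\beta\Phi(y)$ and total squared norm at most $n$. Also, $\sum_t\mathbf x_t^\top\mathbf A_t^{-1}\mathbf x_t\le\ln\det(n\mathbf A_T)\le D\ln(n+1)$. Each mistake costs square loss at least $1/2$. $\blacksquare$

## III. FOURTH-ROOT NORMALIZATION AND BANDIT FEEDBACK

We now keep all eigenvectors and choose their normalization. For a feature map with $B=\max_i\|\mathbf m_i\|$, the *Perceptron bound* of a set $A$ is

$$\Gamma(A)=B^2\min\{\|\mathbf u\|^2:\ \mathbf u^\top\mathbf m_i\ge1\text{ on }A,\ \ \mathbf u^\top\mathbf m_i\le-1\text{ off }A\}.$$

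### A. Algorithm

Call a probability vector $p$ on $E$ *admissible* if $p_e\ge1/(2|E|)$ for all $e$. It defines edge weights and a probability vector on the nodes:

$$a_e=\frac{S_e^2}{p_e},\qquad\nu_i=\frac1{2n}+\frac14\sum_{e\ni i}p_e.$$

Let $\boldsymbol\Delta=\mathrm{diag}(\nu)^{-1}\mathbf L_a$. In this section, $0=\sigma_1<\sigma_2\le\dots\le\sigma_n$ are its eigenvalues, and $\mathbf v_1=\mathbf 1,\mathbf v_2,\dots,\mathbf v_n$ are its eigenvectors, orthonormal in $L^2(\nu)$. The features are

$$\mathbf m_i=\big(\lambda^{-1/2},\ \sigma_2^{-1/4}v_2(i),\ \dots,\ \sigma_n^{-1/4}v_n(i)\big)^\top.\tag{5}$$

Algorithm 2 uses them with the exploration rule of Beygelzimer et al. [20].

> **Algorithm 2** Fourth-Root Spectral Learning with Bandit Feedback
>
> **Input:** features (5)
>
> Set $\mathbf w_1=\dots=\mathbf w_c=\mathbf 0$.
>
> **For** each incoming node $i$:
> 1. If some $k$ has $\mathbf w_k^\top\mathbf m_i\ge1/2$, predict such a $k$. If it is wrong, subtract $\mathbf m_i/(2B^2)$ from $\mathbf w_k$.
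> 2. Otherwise, predict a uniformly random $k$. If it is right, add $\mathbf m_i/(2B^2)$ to $\mathbf w_k$.

With full information, step 2 always applies its update to the true class.

### B. Theoretical Analysis

**Theorem 2 (Margin and Mistake Bounds)** *Every graph has an admissible $p$ with the following property. For every labeling $y$, there are vectors $\mathbf u_k$ with $\mathbf u_k^\top\mathbf m_i=1[y_i=k]$ and*

$$B^2\le\frac{12\ln n}\lambda,\qquad\sum_k\|\mathbf u_k\|^2\le\lambda+8\Phi(y)\ln n.$$

*Hence $\Gamma(A)=O(\Phi(A)\lambda^{-1}\log^2n)$ for $\emptyset\ne A\ne V$. For any fixed nonconstant labeling and any node sequence, Algorithm 2 makes $O(c\,\Phi(y)\lambda^{-1}\log^2n)$ mistakes in expectation. With full information, the factor $c$ is removed.*

*Proof. Step 1: the choice of $p$.* Let $\mathbf P_s=e^{-s\boldsymbol\Delta}$, which is a stochastic matrix. Define

$$\rho_e(s)=\frac{S_e}{p_e}\|\mathbf P_s(i,\cdot)-\mathbf P_s(j,\cdot)\|_1,\qquad J_e=\int_0^\infty\rho_e(s)^2\,ds.$$

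The function $H(s)=\sum_i\nu_i\,\mathrm{KL}(\mathbf P_s(i,\cdot)\|\nu)$ is nonnegative, and $H(0)\le\ln n$. For $s>0$, differentiation and Pinsker's inequality give

$$-H'(s)=\sum_e a_e\sum_{z\in V}\big(P_s(i,z)-P_s(j,z)\big)\ln\frac{P_s(i,z)}{P_s(j,z)}\ge\sum_ep_e\,\rho_e(s)^2.$$

Therefore every admissible $p$ satisfies

$$\sum_ep_eJ_e\le\ln n.\tag{6}$$

Write $p_e=\xi_e/2+1/(2|E|)$, where $\xi$ is a probability vector. On this compact set, $\sigma_2$ is bounded away from zero, so each $J_e$ is continuous in $\xi$. Map $\xi$ to the set of distributions supported on the edges that maximize $J_e$. Kakutani's theorem gives a fixed point. At this point, (6) implies $\max_eJ_e\le2\ln n$.

*Step 2: the norm of a cut.* We use two more bounds:

$$\rho_e(s)\le2S_e/p_e,\qquad\rho_e(s)\le1/(S_es).$$

The first is immediate. For the second, take $\|\mathbf h\|_\infty\le1$ and $\mathbf f=\mathbf P_s\mathbf h$, and suppose $f_i>f_j$. Sum $\mathbf L_a\mathbf f$ over $\{z:f_z\ge f_i\}$. Every edge leaving this set contributes a positive amount, so

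$$a_e(f_i-f_j)\le\|\mathbf L_a\mathbf f\|_1=\|\boldsymbol\Delta\mathbf P_s\mathbf h\|_{L^1(\nu)}\le\|\boldsymbol\Delta\mathbf P_s\mathbf h\|_{L^2(\nu)}\le1/s.$$

Maximizing over $\mathbf h$ proves the bound.

Now split the following integral at $(p_e/S_e)^2$ and $1/S_e^2$. Use these two bounds on the outer pieces and Cauchy–Schwarz on the middle piece. Since $1/p_e\le n^2$,

$$\int_0^\infty\frac{\rho_e(s)}{\sqrt s}\,ds\le4+\sqrt{4J_e\ln n}+2.\tag{7}$$

Write $\mathbf 1_A=\sum_r\hat f_r\mathbf v_r$. Using $\sqrt\sigma=\pi^{-1/2}\int_0^\infty\sigma e^{-s\sigma}s^{-1/2}ds$ and then (7), we obtain

$$\sum_r\sqrt{\sigma_r}\,\hat f_r^2=\int_0^\infty\frac{\mathbf 1_A^\top\mathbf L_a\mathbf P_s\mathbf 1_A}{\sqrt{\pi s}}\,ds\le\sum_{e\text{ cut by }A}\frac{S_e}{2\sqrt\pi}\int_0^\infty\frac{\rho_e(s)}{\sqrt s}\,ds\le4\Phi(A)\ln n.$$

Thus the vector $(\sqrt\lambda\,\nu(A),\sigma_2^{1/4}\hat f_2,\dots,\sigma_n^{1/4}\hat f_n)$ represents $\mathbf 1_A$ and has squared norm at most $\lambda\nu(A)^2+4\Phi(A)\ln n$. Summing over the classes bounds $\sum_k\|\mathbf u_k\|^2$.

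*Step 3: the norm of a feature vector.* We use the spectral embedding method of [21]. Fix a node $z$ and $x>0$, and put

$$\mathbf f=\sum_{r:\,0<\sqrt{\sigma_r}\le x}v_r(z)\,\mathbf v_r,\qquad N_z(x)=f_z=\|\mathbf f\|_{L^2(\nu)}^2.$$

The vector $\mathbf f$ has $\nu$-mean zero. So for $0<\theta<f_z^2$, the set $\{i:f_i>\sqrt\theta\}$ is nonempty and proper, and its cut size is at least $\lambda$. Integrating over $\theta$ and applying Cauchy–Schwarz gives

$$\lambda f_z^2\le\sum_eS_e|f_i-f_j|(|f_i|+|f_j|)\le\Big(\mathbf f^\top\mathbf L_a\mathbf f\cdot2\sum_ep_e(f_i^2+f_j^2)\Big)^{1/2}\le\sqrt8\,xN_z(x).$$

Hence $N_z(x)\le3x/\lambda$. Averaging over $z\sim\nu$ at $x=\sqrt{\sigma_2}$ gives $\sqrt{\sigma_2}\ge\lambda/3$. Also, $N_z(x)\le1/\nu_z\le2n$. Therefore

$$\|\mathbf m_z\|^2=\frac1\lambda+\int_{\lambda/3}^\infty\frac{N_z(x)}{x^2}\,dx\le\frac{4+3\ln(2n)}\lambda\le\frac{12\ln n}\lambda.$$

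The bound on $\Gamma(A)$ follows by taking $\mathbf u=\mathbf u_1-\mathbf u_2$ for the two classes $A$ and $V\setminus A$.

*Step 4: mistakes.* At each update, the updated score differs from its target by at least $1/2$, and the update moves it toward that target. So $\sum_k\|\mathbf w_k-\mathbf u_k\|^2$ drops by at least $1/(4B^2)$. There are thus at most $4B^2\sum_k\|\mathbf u_k\|^2$ updates.

Every mistake in step 1 of the algorithm causes an update. Every execution of step 2 causes one with probability $1/c$, or with probability $1$ under full information. The mistake bounds follow. $\blacksquare$

For the expected mistake bounds, the fixed point can be replaced by multiplicative weights, as in [10]. Put $g_e=J_e/(2|E|\ln n)$. By (6), $0\le g_e\le1$ and $\sum_e\xi_eg_e\le1/|E|$. Start from the uniform $\xi$, and perform $R=\lceil|E|\ln(2|E|)\rceil$ updates $\xi_e\propto\xi_e(1+g_e)$.

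For each edge, the sum $G_e$ of its values $g_e$ satisfies $2^{G_e}\le|E|\exp(R/|E|)$. So $J_e$ averages at most $6\ln n$ over the iterates. The right side of (7) is concave in $J_e$, and Step 3 holds for every admissible $p$. A uniformly random iterate therefore gives the same mistake bounds in expectation, up to a constant.

Note that nonlinear learners on paths and trees make fewer mistakes, by a logarithmic factor [5] [6]. The optimality of Theorem 2 concerns the margin, as we show next.

## IV. LOWER BOUNDS

### A. The Given Laplacian

**Theorem 3 (Necessity of Reweighting)** *There are arbitrarily large trees with edge weights in $[1,3]$, and sets $A$ with $\Phi(A)\le3$, such that the eigenpairs $(\sigma_r,\mathbf v_r)$ of $\mathbf L_S$ satisfy the following.*

*(a) For some $d=\Theta(\sqrt n)$, the span of the first $2d$ eigenvectors has error $\Omega(n)$, whereas $\omega_d=O(\sqrt n)$.*

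*(b) For every function $\gamma$, the features $\mathbf m_i=(\gamma(\sigma_r)v_r(i))_{r\le n}$ have $\Gamma(A)=\Omega(\sqrt n)$.*

*Proof.* For large $k$, put

$$\sigma=2-2\cos\frac\pi{2k+1},\qquad\alpha(x)=x+\frac{k^2x}{1-x}.$$

Then $\alpha(\sigma)\to\pi^2/4$. To a hub, attach two paths of $k$ nodes and one path of $k^2$ nodes. Also attach the centers of two stars, each with $k^2$ leaves, by edges of weight $\alpha(\sigma)$. All other edges have weight $1$. Thus $n=\Theta(k^2)$. Let $A$ be the first star.

Direct substitution gives two eigenvectors with eigenvalue $\sigma$, each zero where no value is specified:

- The vector $\boldsymbol\phi$ is $\pm1$ on the leaves and $\pm(1-\sigma)$ on the centers, with the positive sign on $A$.
- The vector $\boldsymbol\chi$ is $\pm\sin(\pi l/(2k+1))$ at the $l$-th node of the two short paths, with opposite signs on the two paths.

Rescale both to unit norm.

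*(a)* The long path contains $\Omega(k)$ disjoint, nonadjacent segments of $10k$ nodes. Each supports a sine arch with Rayleigh quotient below $\sigma$. So $\Omega(k)$ eigenvalues are below $\sigma$.

Consider an eigenvector with eigenvalue $x<\sigma$ and values $f_1,f_2$ at the two centers. Its leaf values are $f_1/(1-x)$ and $f_2/(1-x)$. Subtracting the equations at the centers gives $(\alpha(\sigma)-\alpha(x))(f_1-f_2)=0$. Since $\alpha$ is increasing, all $2k^2$ leaves have the same value. Any combination of these eigenvectors therefore has squared error at least $k^2/2$ on $\mathbf 1_A$.

For comparison, list the nodes in depth-first order. A set $A'$ changes membership at most $2\Phi(A')$ times along this order [5]. The indicators of $d$ consecutive blocks of nearly equal size show that $\omega_d\le\lceil n/d\rceil/2$.

*(b)* Let $\mathbf u$ be feasible for $\Gamma(A)$, and put $f_i=\mathbf u^\top\mathbf m_i$. Then

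$$|\gamma(\sigma)|\,\|\mathbf u\|\ge\boldsymbol\phi^\top\mathbf f\ge\|\boldsymbol\phi\|_1\ge\sqrt2\,k.$$

Since $\boldsymbol\chi$ is supported on $2k$ nodes, $B^2\ge\gamma(\sigma)^2\max_i\chi_i^2\ge\gamma(\sigma)^2/(2k)$. Hence $\Gamma(A)\ge k$. $\blacksquare$

### B. Other Feature Maps

**Theorem 4 (Limits on a Path)** *Let $G$ be the unweighted path.*

*(a) For any positive edge and node weights, the features $(\sigma_r^{-1/2}v_r(i))_{r\ge2}$, together with any constant coordinate, have $\Gamma(A)\ge n-1$ for some $A$ with $\Phi(A)=1$.*

*(b) For any Euclidean features and any $1\le k\le n/2$, some $A$ with $\Phi(A)\le2k$ has $\Gamma(A)\ge\pi^{-2}k\ln^2\lfloor n/k\rfloor$.*

Part (b) shows that the Perceptron bound in Theorem 2 is optimal in the worst case for cut sizes up to $n^{1-\varepsilon}$, for each fixed $\varepsilon>0$. It is a direct-sum version of the known margin bound for thresholds [22].

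*Proof. (a)* For these features, $\|\mathbf m_i-\mathbf m_j\|^2$ is the effective resistance between $i$ and $j$. The two ends of the path give $4B^2\ge\sum_e1/a_e$. Cutting the edge of largest weight requires $\|\mathbf u\|^2\ge4\max_ea_e$. Multiply the two bounds.

*(b)* Take $k$ consecutive blocks of $b=\lfloor n/k\rfloor$ nodes. Within one block, define

$$\mathbf x_j=\sum_{i=1}^b\frac{\mathbf m_i}{i-j-1/2},\qquad j=1,\dots,b.$$

By Hilbert's inequality, the coefficient matrix has operator norm at most $\pi$. So some $j$ has $\|\mathbf x_j\|\le\pi B$. Choose such a vector in each block. Then choose one sign per block so that their signed sum $\mathbf x$ has norm at most $\pi B\sqrt k$.

Label node $i$ of a block by the sign of that block times the sign of $i-j-1/2$. Give any remaining nodes the last label. The cut size is at most $2k$. Every feasible $\mathbf u$ satisfies $\mathbf u^\top\mathbf x\ge k\sum_{l\le b}1/l\ge k\ln b$. Hence $B\|\mathbf u\|\ge\sqrt k\,\ln b/\pi$. $\blacksquare$

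## V. CONCLUSIONS

We have shown that (i) on every graph, the eigenvectors of a reweighted Laplacian fit small cuts within a factor $O(\sqrt{\log n})$ of the best features, using at most twice as many; and (ii) reweighting together with fourth-root normalization attains the optimal worst-case margin, which gives mistake bounds with full or bandit feedback.

Two questions remain open. We prove that (1) has a solution, but we give no polynomial-time method for finding it. We also do not know whether the factor $\sqrt{\log n}$ in Theorem 1 is necessary.
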